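# Mixup Matches Monge: Hardness Results for Resource-Bounded Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cranko et al. (2019) showed that an adversary can defeat Lipschitz classifiers by compressing the optimal transport between class marginals. Their simplest such adversary, mixup to a single point, multiplies the transport cost by $1-r$ when the data lie in a unit ball and the budget is $r$. We ask how much better an adversary of feasible size can do.

In the worst case it gains essentially nothing, even when an arbitrarily small budget would suffice to make the two classes identical. For every norm on $\mathbb R^d$, improving on mixup takes about $(3r)^{-d}$ examples or bits of description. For the two usual threat models we find an all-or-nothing threshold, at $r^{-d}$ for $\ell_2$ and at $\lceil 1/r\rceil^d$ for $\ell_\infty$ (with $1/r$ not an integer). Below it, mixup is asymptotically minimax optimal for all proper losses at once. Above it, a greedy adversary defeats every classifier. Polynomial-size adversaries that know the distribution meet the same barrier if and only if one-way functions exist.

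## 1 Introduction

An attack on a learning problem can be prepared before any classifier is trained. Given class marginals $P$ and $N$, Cranko et al. (2019) propose to look for a transformation $a$ of the observations with a small cost

$$C(a,P,N)=W_1(aP,aN),\tag{1}$$

where $W_1$ is the 1-Wasserstein distance and $aP,aN$ are the transformed marginals. They call this property *Monge efficiency*, and prove that it forces a large proper loss on all Lipschitz classifiers.

Suppose that the data lie in the unit ball of a norm, and that no observation may move by more than $r$. Mixup to the origin, $a(x)=(1-r)x$, multiplies the transport cost by $1-r$ without looking at the data. Cranko et al. (2019, Sections 5 and 6) describe three ways forward: mixing with many observations or cluster centres, optimizing (1) directly, and composing weak adversaries into strong ones.

There seems to be much to gain. If $P$ and $N$ can be coupled at distance at most $w\ll r$, then moving coupled points to their midpoint gives cost zero, whereas mixup only guarantees $(1-r)w$. However, the midpoint adversary has to be learned and stored. We show that, unless these resources are exponential in the dimension, some such pair $(P,N)$ forces

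$$\boxed{\,C(a,P,N)\ \ge\ (1-r-\epsilon)\,w\,}\tag{2}$$

for arbitrarily small $\epsilon$, once $w$ is small and $d$ is large.

**Our first contribution** (Section 4) proves (2) for every norm, with explicit constants. The adversary may be discontinuous, randomized and aware of the label. It may also be selected from a huge class by someone who knows $P$ and $N$.

> At a given budget, no adversary of subexponential size has a better worst-case guarantee than mixup to one point.

**Our second contribution** (Section 5) finds the exact exponential rate at which this barrier ends for $\ell_2$ and $\ell_\infty$. It also extends the barrier from the transport cost to the learner's loss.

> The best compression factor stays at $1-r$ until the resources reach the covering number of the domain, and then drops to $0$.

**Our third contribution** (Section 6) concerns adversaries that are given the program generating the data, and are limited only in computation.

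> If one-way functions exist, efficient adversaries cannot improve on mixup. If they do not, efficient adversaries can imitate the midpoint adversary.

## 2 Related work

Mixup is due to Zhang et al. (2018), and its Monge efficiency was computed by Cranko et al. (2019). Later work characterized optimal attacks through optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2020). Frank and Niles-Weed (2024) showed that one attack is optimal for a wide family of losses when the classifier is unrestricted. These attacks are built from the true marginals, with no limit on their size.

Estimating Wasserstein distances and transport maps suffers from the curse of dimensionality (Niles-Weed and Rigollet, 2022; Hütter and Rigollet, 2021). Balakrishnan (2026) gives lower bounds even when any valid transport map is accepted. Those results do not give (2), because an adversary has no prescribed target. It may merge, quantize or blur the data at a scale $r$ much larger than the distance between the classes. Accordingly, our threshold is governed by $r$ and stays finite as $w\to0$.

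Garg et al. (2020) showed, in the Hamming metric, that cryptography can separate efficient attackers from unbounded ones. Section 6 builds on that idea. Etesami et al. (2020) and Beigi et al. (2025) study concentration and transport in polynomial time. We know of no earlier result identifying the exact compression that a bounded adversary can guarantee, or the threshold at which it changes.

Our tools have classical sources. The hard instances are random codes, as used against jammers by Csiszár and Narayan (1991). Testing a map on random nearby pairs is familiar from lower bounds for random partitions (Charikar et al., 1998; Naor, 2017). Our use of the divergence theorem follows the spirit of Gromov's proof of the isoperimetric inequality (Milman and Schechtman, 1986). The greedy adversary is an instance of Blackwell's (1956) approachability strategy.

## 3 Definitions and notations

▷ *Adversaries.* Let $B$ be the closed unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$. Distances and Lipschitz constants refer to this norm. The label $Y$ is a fair sign, and the observation has law $P$ on $B$ if $Y=1$ and law $N$ on $B$ if $Y=-1$.

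An *adversary of budget $r$* is a pair of Markov kernels $a=(a_+,a_-)$ from $B$ to $\mathbb R^d$ such that $a_y(x,\cdot)$ is supported in $x+rB$. We write $Z$ for the attacked observation, and $aP,aN$ for its laws given the two labels. The cost of $a$ is (1). Kantorovich–Rubinstein duality gives

$$C(a,P,N)=2\sup_{h\ 1\text{-Lipschitz}}\mathbb E[Yh(Z)].\tag{3}$$

A set of adversaries is *$\delta$-Monge efficient* if one of its members has cost at most $\delta$. When $a_+=a_-$ is a deterministic map, this is the definition of Cranko et al. (2019) with the norm as transport cost. Our lower bounds therefore apply to their adversaries.

**Definition 1.** The marginals $P,N$ are *$w$-close* if they have a coupling $(X^+,X^-)$ with $\|X^+-X^-\|\le w$ almost surely.

Throughout, $s=w/2$. On $w$-close marginals, the midpoint adversary has budget $s$ and cost $0$. Mixup has budget $r$ and cost at most $(1-r)w$.

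▷ *Resources.* One definition covers both data and memory.

**Definition 2.** An *$n$-bounded design* is a measurable, possibly randomized rule that receives $n$ independent draws from each of $P$ and $N$, and returns a list $\mathcal A$ of at most $2^n$ adversaries of budget $r$.

The rule may know the norm, $r$ and $w$, and its running time is unlimited. It is credited with the best member of its list. Any learning algorithm with $n$ examples per class is such a design. So is any fixed family of adversaries described by $n$ bits, such as a network architecture with quantized weights, however those weights are trained.

▷ *Losses.* A loss is a continuous function $\ell:\{-1,1\}\times\mathbb R\to[0,\infty)$. This includes the nonnegative continuous proper composite losses. For a learner that trains on the attacked data, define

$$R_{\ell,K}(a)=\inf_{h\ K\text{-Lipschitz}}\mathbb E\,\ell(Y,h(Z)),\qquad \Lambda_\ell(t)=\inf_{|v-v'|\le t}\frac{\ell(1,v)+\ell(-1,v')}{2}.$$

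The value $\ell^\circ=\Lambda_\ell(0)$ is the loss of the best constant prediction. Averaging over the coupling in Definition 1 shows that, on all $w$-close marginals,

$$R_{\ell,K}(\text{mixup})\ \ge\ \Lambda_\ell\big(K(1-r)w\big).\tag{4}$$

## 4 Main result: the mixup barrier

**Theorem 3.** Fix any norm on $\mathbb R^d$ and any $r,w,\epsilon\in(0,1)$. Suppose that

$$1\le n\le\frac{(\epsilon w)^3}{1080}\left(\frac{1-s}{3(r+s)}\right)^d.\tag{5}$$

For every $n$-bounded design there are $w$-close marginals $P,N$ such that, with probability at least $1-2^{-n}$,

$$\min_{a\in\mathcal A}C(a,P,N)\ \ge\ \left(1-\frac r{1-s}-\epsilon\right)w.$$

(Proof in Appendix B.) The hard marginals are uniform on disjoint finite sets, matched at distance $w$. Hence a single deterministic map of budget $w/2$, which ignores labels, has cost zero on them. The design has a budget larger by the factor $2r/w$, which is as large as we please. It still does no better than mixup with budget $r/(1-s)+\epsilon$.

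▷ *Consequences for mixup variants.* Mixups within a sample and mixups to cluster centres are designs. So is an optimal attack on a sample, extended in any way to new observations. Under (5), Theorem 3 applies to all of them.

▷ *Consequences for boosting.* Cranko et al. (2019, Section 6) reach any level of Monge efficiency with logarithmically many iterations of a contraction. Their result leaves the total budget free. Once that budget is fixed, composing even arbitrary maps is exponentially slow.

**Corollary 4.** Assume (5). Let a pool of $L$ maps $B\to B$ be computed from $n$ examples per class, and let $T\log_2(L+1)\le n$. The lower bound of Theorem 3 then holds simultaneously for all compositions of at most $T$ maps from the pool that move no point of the supports by more than $r$.

Indeed, there are at most $(L+1)^T$ compositions. Modify each one so that it leaves in place any point it would move by more than $r$. The resulting list is an $n$-bounded design.

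## 5 From mixup to Monge: an all-or-nothing threshold

For the two usual threat models, set

$$\beta=1/r\quad\text{for }\ell_2,\qquad\qquad\beta=\lceil1/r\rceil\quad\text{for }\ell_\infty.$$

**Theorem 5.** Take either norm, and fix $r\in(0,1)$, $\epsilon\in(0,1-r)$ and $\alpha\in(1,\beta)$. Fix a sufficiently small $w>0$, and put $\mu=(1-r-\epsilon)w/2$.

For all large $d$, all $1\le n\le\alpha^d$ and every $n$-bounded design, there are $w$-close marginals with the following property. With probability at least $1-2^{-n}$, each $a\in\mathcal A$ admits a 1-Lipschitz function $h$ such that

$$|h|\le\mu\qquad\text{and}\qquad\mathbb E[Yh(Z)]\ge(1-o(1))\,\mu.\tag{6}$$

Consequently, for every loss $\ell$ and every $K>0$,

$$C(a,P,N)\ge(1-r-\epsilon-o(1))\,w,\qquad R_{\ell,K}(a)\le\Lambda_\ell\big(K(1-r-\epsilon)w\big)+o(1).\tag{7}$$

The error terms vanish as $d\to\infty$, uniformly in $n$, the design and $a$.

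(Proof in Appendix C.) By (6), the sign of $h$ classifies almost all attacked observations correctly. Moreover, $\Lambda_\ell$ is left-continuous, because $\ell$ is continuous. So for each value of $Kw$, the loss bound in (7) meets (4) as $\epsilon\to0$. Mixup is thus asymptotically minimax optimal for every loss, although it uses neither the loss nor the data.

▷ *Above the threshold.* The matching upper bound holds for every norm.

**Theorem 6.** Let $s<r$, and suppose that $B$ is covered by $J$ balls of radius $r-s$ with centres in $B$. From $n$ examples per class, one can construct a single adversary $a$ of budget $r$ such that, for all $w$-close marginals,

$$\mathbb E\,\mathrm{TV}(aP,aN)\le\sqrt{2J/n}.$$

This adversary satisfies $C(a,P,N)\le2\,\mathrm{TV}(aP,aN)$, and every measurable classifier has loss at least $(1-\mathrm{TV}(aP,aN))\,\ell^\circ$ against it. It belongs to a class of at most $J^{2n}$ adversaries fixed in advance.

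(Proof in Appendix D.) The construction sends each example to the reachable centre at which its class is most underrepresented so far. It uses labels and randomization.

To combine the two theorems, define the minimax compression factor

$$\mathcal V_d(n,w)=\inf_{n\text{-bounded designs}}\ \ \sup_{P,N\ w\text{-close}}\ \frac1w\,\mathbb E\min_{a\in\mathcal A}C(a,P,N).$$

**Corollary 7.** Fix $r\in(0,1)$. Take $\ell_2$, or take $\ell_\infty$ with $1/r$ not an integer. Then

$$\lim_{w\to0}\ \limsup_{d\to\infty}\ \mathcal V_d(\lfloor\alpha^d\rfloor,w)=\begin{cases}1-r&\text{if }1<\alpha<\beta,\\[2pt]0&\text{if }\alpha>\beta,\end{cases}$$

and the same holds with $\liminf$. Above the threshold, examples alone suffice, and so does a fixed list alone.

(Proof in Appendix D.) On the exponential scale, improving on mixup by any fixed amount is as expensive as defeating all classifiers.

## 6 From statistical to computational hardness

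The preceding hard instances have long descriptions. We now require a short, public one, and work with $\ell_\infty$.

Call a family $(P_k,N_k)$ on $[-1,1]^{d(k)}$ *explicitly $w$-close* if a randomized algorithm samples a coupling as in Definition 1 in time polynomial in $k$. An *efficient adversary* is a family of randomized circuits of polynomial size, which may depend on that algorithm. One-way functions are understood to be secure against polynomial-size circuits.

**Theorem 8.** Fix $r\in(0,1)$ and $s=w/2=2^{-j}\le r$, with $j$ a positive integer.

1. If one-way functions exist, there is an explicitly $w$-close family on which every efficient adversary of budget $r$ satisfies (6) and (7) as $k\to\infty$, for every $\epsilon\in(0,1-r)$. In particular,
$$\liminf_{k\to\infty}C(a_k,P_k,N_k)\ge(1-r)w.$$
2. If they do not exist, then for every explicitly $w$-close family and every $c>0$, some efficient adversary of budget $w/2$ achieves $\mathrm{TV}(a_kP_k,a_kN_k)\le k^{-c}$ and cost at most $2k^{-c}$ for infinitely many $k$.

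(Proof in Appendix E.) As in the hardness theorem of Cranko et al. (2019), the classifier is under no computational restriction.

## 7 Conclusion

The guarantee that Cranko et al. (2019) obtained for their simplest adversary is already the best possible without exponential resources. For $\ell_2$ and $\ell_\infty$, the exponent is that of the covering number at the scale of the budget.

These are worst-case statements about attacks chosen before the classifier. They leave room for better attacks on structured data, and they do not concern attacks that query a trained classifier. For a general norm and small $w$, we only place the base of the threshold between $1/(3r)$ and $1+2/r$, the latter by Theorem 6 and the volume bound on covering numbers. Whether the loss bound in (7) holds for every norm remains open.

# Appendix

## A From one random pair to a hard instance

A *pair law* is the law of a triple $(U,V,\varphi)$ with the following properties:

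- $V$ is a unit vector, and $\varphi$ is a linear functional of norm one with $\varphi(V)=1$.
- The points $X^\pm=U\pm sV$ lie in $B$ and have atomless laws.
- $(U,-V,-\varphi)$ has the same law as $(U,V,\varphi)$.

Given an adversary $a$, draw such a triple, an independent fair sign $Y$, and $Z\sim a_Y(X^Y,\cdot)$. Define the margin

$$\Gamma_a=Y\varphi(Z-U)=s+Y\varphi(Z-X^Y).$$

Then $|\Gamma_a|\le r+s$. By the symmetry of the pair law, a bound proved for $Y=1$ and all kernels also holds for $Y=-1$. We write $[t]_G$ for $t$ clipped to $[-G,G]$.

**Lemma 9.** Let $G>0$, $\eta\in(0,1/2)$ and $n\ge1$. Suppose that a pair law satisfies

$$p:=\sup_z\Pr\big(\|U-z\|\le r+s+2G\big)\le\frac{\eta^3}{5n},$$

and that $\mathbb E[\Gamma_a]_G\ge\theta$ for every adversary of budget $r$. Then for every $n$-bounded design there are $w$-close marginals for which the following holds with probability at least $1-2^{-n}$. Each $a\in\mathcal A$ admits a 1-Lipschitz function $h:\mathbb R^d\to[-G,G]$ with

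$$\mathbb E[Yh(Z)]\ge\theta-8G\eta.$$

*Proof.* Let $M=\lceil4n/\eta^2\rceil$. Then $M\le5n/\eta^2$, so $Mp\le\eta$. Draw $M$ independent triples, and let $P$ and $N$ be uniform on the points $X_i^+$ and $X_i^-$ respectively. These marginals are $w$-close, and the $2M$ points are almost surely distinct.

Generate the design's examples by drawing $2n$ uniform indices. Condition on these indices, on the corresponding triples and on the design's randomness. The list $\mathcal A$ is now fixed, while the unseen triples are still independent with the original law. Number them $1,\dots,m$, where $m\ge M-2n\ge M/2$. In particular $2m\eta^2\ge4n$.

Fix $a\in\mathcal A$, and put

$$\nu_i=\tfrac12\big(a_+(X_i^+,\cdot)+a_-(X_i^-,\cdot)\big),\qquad h_i(z)=[\varphi_i(z-U_i)]_G.$$

*Local margins.* Let $\tau_i$ be the expectation of $Yh_i(Z)$ when pair $i$ is attacked, given its triple. The $\tau_i$ are independent, lie in $[-G,G]$ and have mean at least $\theta$. By Hoeffding's inequality, except with probability $e^{-2m\eta^2}$,

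$$\sum_{i\le m}\tau_i\ge m(\theta-2G\eta).\tag{8}$$

*Conflicts between pairs.* Define

$$Q_j=U_j+(r+s+2G)B,\qquad L_j=\sum_{i<j}\nu_i(Q_j).$$

The centre $U_j$ is independent of the earlier triples. By Fubini's theorem, the conditional mean of $L_j$ given those triples is at most $Mp\le\eta$. The Azuma–Hoeffding inequality then gives, except with probability $e^{-2m\eta^2}$,

$$\sum_{j\le m}\min(1,L_j)\le2m\eta.\tag{9}$$

*One global classifier.* Call $j$ *kept* if $L_j\le1$. For kept $i$, let

$$S_i=\big(U_i+(r+s)B\big)\setminus\bigcup_{j>i,\ j\text{ kept}}Q_j.$$

If $i<j$ are kept, then $S_i$ lies outside $Q_j$, while $S_j$ lies within $r+s$ of $U_j$. The two sets are therefore at distance at least $2G$. Each $h_i$ is 1-Lipschitz and bounded by $G$, so the function equal to $h_i$ on each $S_i$ is 1-Lipschitz on the union. Extend it to $\mathbb R^d$ by McShane's formula and clip it to $[-G,G]$. This defines $h$.

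The measure $\nu_i$ is supported in $U_i+(r+s)B$. Hence

$$\sum_{i\le m}\nu_i(h\ne h_i)\ \le\ \#\{j\text{ not kept}\}+\sum_{j\text{ kept}}L_j\ =\ \sum_{j\le m}\min(1,L_j).$$

Replacing $h_i$ by $h$ costs at most $2G$ per unit of this mass. Under (8) and (9), the unseen pairs thus contribute at least $m(\theta-6G\eta)$ to $M\,\mathbb E[Yh(Z)]$. Each seen pair contributes at least $-G$. Since $\theta\le G$ and $(M-m)/M\le\eta$, we obtain $\mathbb E[Yh(Z)]\ge\theta-8G\eta$.

The probability that (8) or (9) fails for some member of the list is at most $2^n\cdot2e^{-4n}\le2^{-n}$. This is an average over the $M$ triples. So some realization of the triples, with distinct points, has conditional failure probability at most $2^{-n}$. ∎

## B Proof of Theorem 3

Let $\Xi,\Xi'$ be independent and uniform on $B$. Write $\varphi_v$ for the derivative of the norm at $v$, where it exists. Set

$$U=(1-s)\Xi,\qquad V=\Xi'/\|\Xi'\|,\qquad\varphi=\varphi_V.$$

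The norm is homogeneous and differentiable almost everywhere, so $\varphi$ is defined almost surely. This is a pair law.

A displacement of size $r$ could change the margin by $r$. The next lemma shows that on average it changes it by only about $rs$.

**Lemma 10.** Every Borel map $u:\mathbb R^d\to rB$ satisfies

$$\big|\mathbb E\,\varphi(u(U+sV))\big|\le\frac{rs}{1-s}.$$

*Proof.* Let $\mathbf n(v)$ be the outer Euclidean unit normal at $v\in\partial B$. With respect to surface measure, $V$ has density $\langle v,\mathbf n(v)\rangle/(d\operatorname{vol}B)$. Also, almost everywhere on $\partial B$,

$$\varphi_v=\frac{\langle\,\cdot\,,\mathbf n(v)\rangle}{\langle v,\mathbf n(v)\rangle}.$$

For a smooth vector field $F$, the divergence theorem therefore reads

$$\mathbb E\,\varphi_V(F(V))=\frac1d\,\mathbb E\operatorname{div}F(\Xi').\tag{10}$$

Suppose first that $u$ is smooth, and put $\tilde V=\Xi/\|\Xi\|$. Apply (10) to $v\mapsto u((1-s)\Xi+sv)$ with $\Xi$ fixed. Then apply it to $v\mapsto u((1-s)v+s\Xi')$ with $\Xi'$ fixed. This gives

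$$\begin{aligned}\mathbb E\,\varphi_V\big(u((1-s)\Xi+sV)\big)&=\frac sd\,\mathbb E\,(\operatorname{div}u)\big((1-s)\Xi+s\Xi'\big)\\&=\frac s{1-s}\,\mathbb E\,\varphi_{\tilde V}\big(u((1-s)\tilde V+s\Xi')\big).\end{aligned}$$

The last expectation has absolute value at most $r$.

For Borel $u$, the mollifications of $u$ take values in the convex set $rB$ and converge to $u$ almost everywhere. Since $U+sV$ has a density, dominated convergence finishes the proof. ∎

Apply Lemma 10 to the mean displacement $u_y(x)=\int(z-x)\,a_y(x,dz)$, extended by zero outside $B$. Every adversary of budget $r$ then satisfies

$$\mathbb E\,\Gamma_a\ \ge\ \theta:=s\left(1-\frac r{1-s}\right).$$

Take $G=r+s$, so that clipping has no effect, and take $\eta=\epsilon w/6$. Comparing volumes and using (5),

$$p\le\left(\frac{3(r+s)}{1-s}\right)^d\le\frac{\eta^3}{5n}.$$

This inequality also forces $G<1/3$. Lemma 9 and (3) give

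$$C(a,P,N)\ge2\theta-16G\eta\ge\left(1-\frac r{1-s}-\epsilon\right)w$$

for all $a\in\mathcal A$, with the stated probability. ∎

## C Proof of Theorem 5

We use Lemma 9 with $G=\mu\le s$ and $\eta=1/d$. For each norm we construct a pair law with two properties:

- **(a)** $\Pr(\Gamma_a<\mu)\to0$ as $d\to\infty$, uniformly over adversaries of budget $r$.
- **(b)** $\sup_z\Pr(\|U-z\|\le r+3s)\le(\alpha')^{-d}$ for some $\alpha'>\alpha$ and all large $d$.

Property (a) allows $\theta=(1-o(1))\mu$, and (b) gives the condition on $p$. Lemma 9 then yields (6).

▷ *The Euclidean ball.* Let $(E,V)$ be a uniformly random orthonormal pair. Put $\lambda=\sqrt{1-s^2}$, $U=\lambda E$ and $\varphi=\langle V,\cdot\rangle$. Both points $X^\pm$ lie on the unit sphere.

Take $Y=1$ and condition on $X^+=x$. By rotation invariance, $V=sx+\lambda T$, where $T$ is uniform on the unit sphere of $x^\perp$ and independent of $Z$. Since $V\perp U$ and $\langle x,Z\rangle\ge1-r$,

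$$\Gamma_a=\langle V,Z\rangle=s\langle x,Z\rangle+\lambda\langle T,Z-x\rangle\ \ge\ s(1-r)-|\langle T,Z-x\rangle|.$$

The last inner product has second moment at most $1/(d-1)$. Thus $\Pr(\Gamma_a<\mu)\le1/((d-1)\epsilon^2s^2)$, which proves (a).

A ball of radius $\rho<\lambda$ meets the sphere of radius $\lambda$ in a cap, possibly empty, of diameter at most $2\rho$. Its angular radius $\vartheta$ therefore satisfies $\vartheta<\pi/2$ and $\sin\vartheta\le\rho/\lambda$. The measure of the cap is proportional to

$$\int_0^\vartheta\sin^{d-2}t\,dt=\sin^{d-1}\vartheta\int_0^1\frac{v^{d-2}\,dv}{\sqrt{1-v^2\sin^2\vartheta}}.$$

Comparison with $\vartheta=\pi/2$ shows that the cap has probability at most $(\rho/\lambda)^{d-1}$. Since $\alpha<1/r$, we have $(r+3s)/\lambda<1/\alpha$ for small $s$. This proves (b).

▷ *The cube.* We isolate an estimate that is used again in Appendix E.

**Lemma 11.** Let $(U_i,V_i)_{i\le D}$ be i.i.d. with $V_i\in\{-1,1\}$, and put $X_i=U_i+sV_i$. Suppose that $V_i$ is a fair sign given $X_i$ whenever $X_i$ lies in a set $I$, and let $\kappa=\Pr(X_i\notin I)$. If $Z$ is conditionally independent of $V$ given $X$, and $\|Z-X\|_\infty\le r\le1$, then for all $t>0$,

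$$\Pr\left(\frac1D\sum_{i\le D}V_i(Z_i-U_i)<s-r\kappa-2t\right)\le2e^{-Dt^2/2}.$$

*Proof.* The average equals $s+D^{-1}\sum_iV_i(Z_i-X_i)$. Except with probability $e^{-2Dt^2}$, at most $(\kappa+t)D$ coordinates of $X$ lie outside $I$. These contribute at least $-r\kappa-t$. Given $X$ and $Z$, the remaining $V_i$ are independent fair signs. By Hoeffding's inequality they contribute at least $-t$, except with probability $e^{-Dt^2/2}$. ∎

Let $q=\lceil1/r\rceil\ge2$ and $D=\lceil\sqrt d\rceil$. Choose all the following variables independently.

- For $i\le D$, let $U_i$ be uniform on $[-1+s,1-s]$ and let $V_i$ be a fair sign.
- For $i>D$, let $U_i$ be uniform on $q$ equally spaced points from $-1$ to $1$, and let $V_i=0$.

With $\varphi(z)=D^{-1}\sum_{i\le D}V_iz_i$, this is a pair law.

For $s<1/2$, Lemma 11 applies to the first $D$ coordinates with $I=[-1+2s,1-2s]$ and $\kappa=s/(1-s)$. The other coordinates act as independent randomness for the adversary. For small $s$ we have $r\kappa\le rs+\epsilon s/2$, and the choice $t=\epsilon s/4$ proves (a).

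Since $q-1<1/r$, we have $r+3s<1/(q-1)$ for small $s$. An interval of radius $r+3s$ then contains at most one of the $q$ points. The probability in (b) is thus at most $q^{-(d-D)}$, which suffices because $\alpha<q$.

▷ *From (6) to (7).* The cost bound follows from (3). For the loss, fix $v,v'$ with $|v-v'|\le2K\mu$, and set

$$\tilde h=\frac{v+v'}2+\frac{v-v'}{2\mu}\,h.$$

This function is $K$-Lipschitz and takes values between $v$ and $v'$. By (6), $\mathbb E|\mu-Yh(Z)|=o(1)$. So $\tilde h(Z)$ tends in probability to $v$ given $Y=1$, and to $v'$ given $Y=-1$. By continuity, its expected loss tends to $(\ell(1,v)+\ell(-1,v'))/2$, uniformly in the design and in $a$. Taking the infimum over $v,v'$ gives (7). ∎

## D Proof of Theorem 6 and Corollary 7

Let $z_1,\dots,z_J$ be the centres, and let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$. Call $j$ *reachable* from $x$ if $\|x-z_j\|\le r$. Two points of $B$ at distance at most $w$ have a common reachable index, since some centre is within $r-s$ of their midpoint.

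Denote the examples by $X_t\sim P$ and $X'_t\sim N$. Start with $\psi_0=0\in\mathbb R^J$. At step $t$, let $f_t^+(x)$ be the reachable index minimizing $\psi_{t-1}$, and let $f_t^-(x)$ be the reachable index maximizing it. Break ties by the smallest index. Set

$$\Delta_t=e_{f_t^+(X_t)}-e_{f_t^-(X'_t)},\qquad\psi_t=\psi_{t-1}+\Delta_t,\qquad\bar\Delta_t=\mathbb E[\Delta_t\mid\text{past}].$$

On input $(x,y)$, the adversary draws $t$ uniformly from $\{1,\dots,n\}$ and outputs the centre with index $f_t^y(x)$. It has budget $r$, and it is determined by the $2n$ indices chosen during training. As a vector in $\mathbb R^J$,

$$aP-aN=\frac1n\sum_{t\le n}\bar\Delta_t.$$

The vector $\bar\Delta_t$ depends on the laws of $X_t$ and $X'_t$ separately, so we may compute it under the coupling of Definition 1. Coupled points have a common reachable index, which gives

$$\langle\psi_{t-1},\bar\Delta_t\rangle\le0.$$

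Since $\|\Delta_t\|_2^2\le2$, induction yields $\mathbb E\|\psi_n\|_2^2\le2n$. Orthogonality of martingale differences yields $\mathbb E\|\sum_t(\Delta_t-\bar\Delta_t)\|_2^2\le2n$. Therefore

$$\mathbb E\,\mathrm{TV}(aP,aN)\le\frac{\sqrt J}{2n}\,\mathbb E\Big\|\sum_t\bar\Delta_t\Big\|_2\le\frac{\sqrt J}{2n}\cdot2\sqrt{2n}=\sqrt{2J/n}.$$

The cost bound holds because $B$ has diameter $2$. For the loss, integrate the inequality $\tfrac12(\ell(1,h)+\ell(-1,h))\ge\ell^\circ$ against the common part of $aP$ and $aN$, which has mass $1-\mathrm{TV}(aP,aN)$. This proves Theorem 6.

We turn to Corollary 7. For $\alpha<\beta$, mixup gives the upper bound, and Theorem 5 with $\epsilon\to0$ gives the lower bound.

For $\alpha>\beta$, we bound $J$.

- Rogers (1963) proved that, for $d\ge9$ and $\rho>1$, a Euclidean ball of radius $\rho$ is covered by $O(d^{5/2}\rho^d)$ unit balls. Rescaling and projecting the centres onto $B$ gives $J=O(d^{5/2}(r-s)^{-d})$.
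- For the cube with $1/r$ not an integer, we have $1/q\le r-s$ for small $s$. So $J=q^d$ suffices.

In both cases $J/\alpha^d$ decays exponentially when $s$ is small. Apply Theorem 6 with $dJ$ examples per class. The expected cost is at most $2\sqrt{2/d}$. The associated fixed class has at most $J^{2dJ}$ members, and for each $w$-close pair $(P,N)$ it contains an adversary with at most that cost. Both $dJ$ and $2dJ\log_2J$ are below $\lfloor\alpha^d\rfloor$ for large $d$. ∎

## E Proof of Theorem 8

We use two standard results, in their versions for circuits.

- If one-way functions exist, there are polynomial-time generators of any polynomial output length whose output no polynomial-size circuit family distinguishes from uniform with non-negligible advantage (Håstad et al., 1999).
- If they do not exist, then for every polynomial-time computable family $F_k$ and every $c>0$, there are polynomial-size randomized circuits $\mathrm{Inv}_k$ with the following property. For uniform $\omega$ and infinitely many $k$, the laws of $(\omega,F_k(\omega))$ and $(\mathrm{Inv}_k(F_k(\omega)),F_k(\omega))$ are within total variation $k^{-c}$ (Impagliazzo and Luby, 1989).

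▷ *Part 1.* Let $D=k^2$ and $b=(j+1)D$. A string $\xi\in\{0,1\}^b$ encodes vectors $U,V\in\mathbb R^D$, where each $U_i$ is one of the $2^j$ odd multiples of $s$ in $(-1,1)$ and each $V_i$ is a sign.

Let $g:\{0,1\}^k\to\{0,1\}^b$ be a pseudorandom generator. The sampler draws a uniform seed $\sigma$ and a uniform matrix $H\in\mathbb F_2^{3k\times b}$, and sets $\xi=g(\sigma)$. It writes $(H,H\xi)$ as a vector of signs $T$, which we call the *tag*, and outputs

$$X^\pm=(U\pm sV,\ T).$$

This family is explicitly $w$-close.

Fix an efficient adversary and $\epsilon\in(0,1-r)$, and let $\mu=(1-r-\epsilon)s$. Choose a rational $\mu'$ with $\mu\le\mu'<(1-r)s$, and put $t=((1-r)s-\mu')/2$. Define

$$\Gamma=\frac YD\sum_{i\le D}V_i(Z_i-U_i).$$

First replace $g(\sigma)$ by a uniform string $\xi$. Each of the first $D$ coordinates of $X^Y$ has absolute value $1$ with probability $s$. Given any other value, the corresponding sign is fair. If the part $H\xi$ of the tag is replaced by a fixed string, the tag becomes independent of $(U,V)$, and Lemma 11 applies with $\kappa=s$. A union bound over the $2^{3k}$ possible strings gives

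$$\Pr(\Gamma<\mu')\le2^{3k+1}e^{-k^2t^2/2}=o(1).$$

Given $\xi$, a polynomial-size circuit can draw $H$ and $Y$, run the adversary, and test whether $\Gamma<\mu'$. Pseudorandomness therefore gives $\Pr(\Gamma<\mu)=o(1)$ for $\xi=g(\sigma)$ as well.

The range of $g$ has at most $2^k$ elements, so $H$ is injective on it except with probability $2^{2k}2^{-3k}=2^{-k}$. For such an $H$, the tag determines $(U,V)$. For each tag arising in this way, define

$$h(z)=\left[\frac1D\sum_{i\le D}V_i(z_i-U_i)\right]_\mu$$

on the set of points whose tag coordinates are within $r$ of that tag. Sets belonging to different tags are at distance at least $2(1-r)\ge2\mu$. So $h$ is 1-Lipschitz on their union, and it extends to a 1-Lipschitz function bounded by $\mu$.

We have $Yh(Z)=\mu$ with probability $1-o(1)$. This proves (6), and (7) follows as in Appendix C.

▷ *Part 2.* Let $X^\pm(\zeta)$ be the sampler's output on random coins $\zeta$, and define $F_k(y,\zeta)=(y,X^y(\zeta))$. Take an inverter for $F_k$ with error $k^{-c-1}$.

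On input $(x,y)$, the adversary runs the inverter on $(y,x)$ and obtains coins $\zeta'$. It outputs the midpoint of $X^+(\zeta')$ and $X^-(\zeta')$ if that point is within $s$ of $x$. Otherwise it outputs $x$. Its budget is $s$, and its outputs lie in $B$.

If $\zeta'$ were the true coins, the output would be the midpoint of a sampled pair, whose law does not depend on $y$. Conditioning on $y$ at most doubles the inverter's error. Hence, for infinitely many $k\ge4$,

$$\mathrm{TV}(a_kP_k,a_kN_k)\le4k^{-c-1}\le k^{-c}.$$

The cost bound follows because $B$ has diameter $2$. ∎
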